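# Benign Oscillation Takes One-Pass SGD to the Generative Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much large learning rates can improve feature learning by stochastic gradient descent (SGD). We study a two-layer network with i.i.d. neurons, trained on the squared loss by one-pass mini-batch SGD with one learning rate shared by all weights. For **every** noisy Gaussian multi-index model with generative exponent $k_*$, we give a predetermined schedule under which the hidden weights align with the index space after $\widetilde O(d^{\lceil k_*/2\rceil})$ samples. For single-index models, a standard final refit then reaches the Bayes risk. When $k_*$ is even or equal to one, the rate matches the known lower bounds up to logarithms. Earlier gradient methods with such rates for general $k_*$ modify the gradient and perturb the weights. If the learning rate instead stays below the stability threshold after the first step, the same network needs $\Omega(d^k)$ samples, where the information exponent $k$ can be arbitrarily larger than $k_*$. The proof shows that oscillation runs a spectral method, which amplifies outlier eigenvectors of the Hessian.

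## 1 Introduction

Networks trained with large learning rates have oscillating losses, and they often generalize better than networks trained smoothly. Lu et al. (2024) proposed that the oscillation itself drives the learning of weak features, and called this *benign oscillation*. Their theorem assumes that the iterates oscillate. It also concerns data in which the weak feature appears verbatim in every input. It leaves open whether oscillation can find a feature that is computationally hard to find, and how large the gain can be.

Gaussian index models make these questions precise. The label depends on a few unknown directions of an isotropic input in $\mathbb R^d$. Known guarantees for one-pass SGD on the squared loss need about $d^{\max(k-1,1)}$ samples, where $k$ is the *information exponent*. The best known efficient algorithms need about $d^{\max(k_*/2,1)}$, where $k_*\le k$ is the *generative exponent*. Statistical query (SQ) and low-degree algorithms cannot do better (Damian et al., 2024). For polynomial links $k_*\le2$, while $k$ is unbounded.

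We show that SGD can close this gap, up to a factor $\sqrt d$ for odd $k_*\ge3$, with no change to its update rule. The mechanism is that

> *a feature that is invisible to the mean gradient can appear as an outlier in the Hessian, and oscillation amplifies it until the gradient points to it.*

### 1.1 Outline of the Paper

Section 2 defines the problem. Section 3 explains the mechanism in the simplest case, and Section 4 states the results. All proofs are in Appendices A–C.

### 1.2 Our Contributions

**Generative-exponent rates for the plain update.** Theorem 4.2 gives feature learning from $\widetilde O(d^{\lceil k_*/2\rceil})$ samples for every link. Each sample is used once, and both layers are updated simultaneously at the same rate. There is no projection, smoothing, injected noise or nonlinear label preprocessing.

**An analysis far above the stability threshold.** The long steps exceed $2/\text{sharpness}$ by a factor of order $d^{\lceil k_*/2\rceil}$. We control the resulting oscillation in the presence of mini-batch noise, with no assumption on the trajectory.

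**An unbounded separation between learning rates.** With stable rates after the first step, the network makes no progress in $o(d^k)$ steps (Proposition 4.4). For a Hermite link of degree $k$, the comparison is $\widetilde O(d)$ against $\Omega(d^k)$ samples.

These results concern what the SGD update can achieve. The initialization scale and the schedule are designed for the proof, and the width is a large polynomial in $d$.

### 1.3 Related Works

**Large learning rate training.** Besides Lu et al. (2024), Li et al. (2019) prove a benefit on a designed distribution with injected noise. Cohen et al. (2021) and Andriushchenko et al. (2023) document unstable training and its effect on features. Mixing unstable and stable steps is a known way to accelerate optimization (Oymak, 2021; Agarwal et al., 2021; Goujaud et al., 2022). We borrow this idea, but use it to amplify part of the spectrum.

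**Feature learning in index models.** The table compares single-index guarantees, omitting logarithms and a maximum with $d$.

| Work | Change to the update | Samples |
|---|---|---|
| Ben Arous et al. (2021) | projection on the sphere | $d^{k-1}$ |
| Damian et al. (2023) | smoothed loss | $d^{k/2}$ |
| Lee et al. (2024), Arnaboldi et al. (2024) | batch reuse | $d$, for polynomial links |
| Tsiolis et al. (2025) | layers updated in turn, at separate rates | $d$, if $y^2$ has information exponent $\le2$ |
| Chen et al. (2025) | label-transforming gradients, perturbed weights | $d^{k_*/2}$ |
| This paper | none | $d^{\lceil k_*/2\rceil}$ |

Chen et al. (2025) is closest in its conclusion, and has the better rate for odd $k_*\ge3$. Tsiolis et al. (2025) is closest in theme, since it ties the two exponents to the learning rate.

Abbe et al. (2023) conjectured that online SGD is governed by the leap, which equals $k$ for a single index. Our theorem uses mini-batches and a refit, so it does not address that conjecture literally. Barzilai and Shamir (2026) prove $d^{k-1}$ lower bounds under restrictions, including one on the learning rate, that exclude our setting. Abbe and Sandon (2020) emulate arbitrary algorithms by SGD, but with specially wired networks.

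**Borrowed tools.** Giant gradient steps followed by a refit appear in Ba et al. (2022) and Damian et al. (2022). Privacy attacks use the fact that a neuron firing on one example of a batch copies that example (Boenisch et al., 2023). The banded spectrum of random features is described by Ghorbani et al. (2021). The spectral method that SGD runs here is a form of tensor unfolding, used for index models by Joshi et al. (2025) and Damian et al. (2025).

## 2 Problem Setting

**Data generation model.** Let $x\sim N(0,I_d)$ and $z=U^\top x$, where the unknown $U\in\mathbb R^{d\times J}$ has orthonormal columns. The label is
$$y=y^0+\tau\xi .$$
Here $y^0$ is a possibly random function of $z$ with finite variance, $\xi\sim N(0,1)$ is independent, and $\tau>0$. The law of $(z,y)$ is fixed as $d\to\infty$. The case $J=1$ is the single-index model.

Let $H_l(z)$ be the vector of orthonormal Hermite polynomials of total degree $l$, written $h_l$ in one variable. Define
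$$k=\min\{l\ge1:\mathbb E[yH_l(z)]\ne0\},\qquad k_*=\min\{l\ge1:\mathbb E[H_l(z)\mid y]\not\equiv0\},\qquad p=\lceil k_*/2\rceil .$$
We assume that $y$ is not independent of $z$, so $k_*<\infty$. The Gaussian noise changes neither exponent. Nonconstant univariate polynomial links have $k_*\le2$ (Damian et al., 2024). The parity $y^0=\operatorname{sign}(z_1\cdots z_J)$ has $k_*=J$.

**Two-layer network.** With the normalized input $\bar x=\sqrt d\,x/\|x\|$, let
$$f(x)=c+\sum_{j=1}^m a_j\,\sigma(\langle w_j,\bar x\rangle+b_j),\qquad \sigma(t)=\min\{\max\{t,0\},1\}.$$
The activation is ReLU6 up to scaling, and $\sigma'=\mathbf 1_{(0,1)}$. The offset $c$ is fixed.

**Loss function and SGD.** Each step draws $B$ fresh samples and updates $\theta=(a_j,w_j,b_j)_{j\le m}$ by
$$\theta\leftarrow\theta-\eta\,\nabla_\theta\frac1{2B}\sum_{i=1}^B\big(f(x_i)-y_i\big)^2. \tag{2.1}$$

**Generalization via feature learning.** The *alignment* of neuron $j$ is $\|U^\top w_j\|^2/\|w_j\|^2$. It is of order $1/d$ at initialization. For $J=1$, alignment near one reduces prediction to a one-dimensional regression.

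## 3 Understand the Oscillation: The Case $k_*=2$

This section is informal. Take $J=1$ and $y^0=h_k(z)$ with $k$ large and even.

**The first step puts the feature in the Hessian.** Initially the neurons fire rarely. About $N$ of them fire on the first batch, each on a single example $(x_t,y_t)$. One step turns such a neuron into approximately $\sigma((y_t-c)\langle x_t/\|x_t\|,\bar x\rangle)$.

Let $K$ be the Hessian in the output weights, divided by $N$ and viewed as an operator on functions. The constants have an eigenvalue $\lambda_0\asymp1$. On linear functions, $K$ acts like
$$\frac1{dB}\sum_t T(y_t)\,x_tx_t^\top\approx\lambda_1\big(I+(M-1)UU^\top\big),\qquad\lambda_1\asymp\frac1d,$$
for a nonlinear function $T$. All other eigenvalues are $o(1/d)$. For almost every $c$ we have $M\neq1$, however large $k$ is.

**Oscillation amplifies the outlier.** A step with rate $\tilde\eta/N$ multiplies a residual component with eigenvalue $\lambda$ by $1-\tilde\eta\lambda$. Stable steps never enlarge a component. Two long steps, $\tilde\eta=1/\lambda_1$ and $\tilde\eta=\Lambda/\lambda_1$, multiply it by
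$$W(\mu)=(1-\mu)(1-\Lambda\mu),\qquad\mu=\lambda/\lambda_1 .$$
This removes the bulk at $\mu=1$ and, for large $\Lambda$, enlarges the outlier at $\mu=M$.

Each long step also multiplies the constant component by about $d$, so the loss spikes. A run of short steps removes the spike. After $O(\log d)$ cycles the residual is close to a large multiple of $z$.

**Outcome of oscillation.** For such a residual, the gradients of almost all these neurons point along $U$. One more large step aligns them. For larger $k_*$ the outlier lies among the functions of degree $p$, and a nested schedule controls the $p$ bands of larger eigenvalues.

## 4 Main Theory

### 4.1 Key Conditions and Assumptions

Let $D_l\asymp d^l$ be the dimension of the spherical harmonics of degree $l$. With $\gamma\sim N(0,1)$, put
$$\sigma_l(s)=\mathbb E[\sigma(s\gamma)h_l(\gamma)],\qquad g_l=\mathbb E[\sigma_l(y-c)^2],\qquad\lambda_l=g_l/D_l .$$
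Let $L=\lceil(2p+3)\log_2d\rceil$. Define sequences of rates by
$$\mathcal C_0=\text{empty},\qquad\mathcal C_{i+1}=(\mathcal C_i,\,1/\lambda_i)^L,\ \mathcal C_i ,$$
where the power denotes repetition.

**Assumption 4.1 (Conditions on hyperparameters).** Fix $\Lambda\ge1$ and an integer $C_0$.

1. The sizes are $B=\lceil d^p\log^{3p+6}d\rceil$, $N=d^{C_0}$ and $m=N^3$.
2. Initially $a_j=1/m$, the $w_j\sim N(0,I_d/(m^4d))$ are independent, and $b_j=-\vartheta/m^2$, where $\mathbb P(\gamma>\vartheta)=N/(mB)$.
3. The *first step* has $\eta=Bm/\sqrt d$.
4. The *cyclic phase* has $\eta=\tilde\eta/N$, where $\tilde\eta$ runs through
$$1/\lambda_0,\quad(\mathcal C_p,\,1/\lambda_p,\,\mathcal C_p,\,\Lambda/\lambda_p)^L,\quad\mathcal C_p .$$
5. The *last step* has $\eta=N^2$.

Apart from the large constants $\Lambda$ and $C_0$, the schedule depends on the model only through $p$ and the marginal law of $y$. It has $O(\log^{p+1}d)$ steps.

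### 4.2 Main Theoretical Results

**Theorem 4.2 (Feature learning with large learning rates).** Fix any model of Section 2. For all but countably many $c$, all large enough $\Lambda$, and then all large enough $C_0$, run (2.1) under Assumption 4.1. This uses
$$O\big(d^{\lceil k_*/2\rceil}\log^{4p+7}d\big)$$
samples. With probability $1-o(1)$, the final set $\mathcal R=\{j:\|w_j\|\ge1\}$ has $(1+o(1))N$ elements, and
$$\frac1{|\mathcal R|}\sum_{j\in\mathcal R}\frac{\|U^\top w_j\|^2}{\|w_j\|^2}=1-o(1).$$

The SQ and low-degree lower bounds are of order $d^{k_*/2}$ (Damian et al., 2024), and the latter extends to $J>1$ (Damian et al., 2025). Order $d$ samples are always necessary. The exponent is therefore optimal in this sense when $k_*$ is even or equal to one.

**Corollary 4.3 (Generalization).** Let $J=1$ and $\epsilon>0$. Choose $j\in\mathcal R$ uniformly and put $\hat w=w_j/\|w_j\|$. There are a finite set $\mathcal B\subset\mathbb R$ and an integer $n_0$, both independent of $d$, with the following property. Least squares on the features $\{\sigma(\langle\hat w,\bar x\rangle+b)\}_{b\in\mathcal B}$, with $n_0$ fresh samples, has risk at most $\mathbb E\operatorname{Var}(y\mid x)+\epsilon$ with probability at least $1-\epsilon-o(1)$.

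**Small learning rate training regime.** After the first step, the population Hessian in the output weights has top eigenvalue $(1+o(1))N\lambda_0$ (Lemma B.2). Let $\hat\lambda_n$ be the corresponding mini-batch eigenvalue at step $n$.

**Proposition 4.4 (Stable training).** Let $k<\infty$, $\delta\in(0,2)$ and $T=o(d^k)$, and take $C_0$ large enough. Keep the initialization and the first step. Then take $T$ one-pass steps with any predetermined batch sizes and any rates
$$0\le\eta_n\le\frac{2-\delta}{\max\{\hat\lambda_n,N\lambda_0\}} .$$
With probability $1-o(1)$, every iterate has risk at least $\operatorname{Var}(y)-o(1)$. Every neuron moved by the first step keeps alignment $O(\log d/d)$.

**Division of generalization.** For $y^0=h_k(z)$, the oscillating schedule and the refit approach the Bayes risk with $\widetilde O(d)$ samples. Stable training from the same point does no better than a constant with $o(d^k)$ samples. The refit does not help it, because each of its $N$ moved neurons is asymptotically independent of $y$.

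## 5 Conclusions

Large learning rates let the plain one-pass update learn hidden features at a rate set by the generative exponent. Four problems remain open:

- removing the factor $\sqrt d$ for odd $k_*\ge3$;
- recovering all $J$ directions, since our neurons may span only part of the index space;
- avoiding the refit, since the trained output layer is not itself a good predictor;
- obtaining the same rate from a standard initialization and a constant learning rate.

## References

- Abbe, Boix-Adserà, Misiakiewicz (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*.
- Abbe, Sandon (2020). On the universality of deep learning. *NeurIPS*.
- Agarwal, Goel, Zhang (2021). Acceleration via fractal learning rate schedules. *ICML*.
- Andriushchenko, Varre, Pillaud-Vivien, Flammarion (2023). SGD with large step sizes learns sparse features. *ICML*.
- Arnaboldi, Dandi, Krzakala, Pesce, Stephan (2024). Repetita iuvant: data repetition allows SGD to learn high-dimensional multi-index functions. Preprint.
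- Ba, Erdogdu, Suzuki, Wang, Wu, Yang (2022). High-dimensional asymptotics of feature learning. *NeurIPS*.
- Barzilai, Shamir (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- Ben Arous, Gheissari, Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*.
- Boenisch et al. (2023). When the curious abandon honesty: federated learning is not private. *EuroS&P*.
- Chen, Wu, Lu, Yang, Wang (2025). Can neural networks achieve optimal computational-statistical tradeoff? *ICLR*; arXiv:2606.15219.
- Cohen, Kaur, Li, Kolter, Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*.
- Dai, Xu (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.
- Damian, Lee, Soltanolkotabi (2022). Neural networks can learn representations with gradient descent. *COLT*.
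- Damian, Nichani, Ge, Lee (2023). Smoothing the landscape boosts the signal for SGD. *NeurIPS*.
- Damian, Pillaud-Vivien, Lee, Bruna (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- Damian, Lee, Bruna (2025). The generative leap. Preprint.
- Ghorbani, Mei, Misiakiewicz, Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
- Goujaud, Scieur, Dieuleveut, Taylor, Pedregosa (2022). Super-acceleration with cyclical step-sizes. *AISTATS*.
- Joshi, Koubbi, Misiakiewicz, Srebro (2025). Learning single-index models via harmonic decomposition. Preprint.
- Lee, Oko, Suzuki, Wu (2024). Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. *NeurIPS*.
- Li, Wei, Ma (2019). Towards explaining the regularization effect of initial large learning rate in training neural networks. *NeurIPS*.
- Lu, Wu, Yang, Zou (2024). Benign oscillation of stochastic gradient descent with large learning rates. *ICLR*; arXiv:2310.17074.
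- Minsker (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*
- Oymak (2021). Provable super-convergence with a large cyclical learning rate. *IEEE Signal Process. Lett.*
- Tsiolis, Mousavi-Hosseini, Erdogdu (2025). From information to generative exponent: learning rate induces phase transitions in SGD. arXiv:2510.21020.

## Appendix A. Preliminary Lemmas

Constants $C$ may depend on the model, $c$ and $\Lambda$. We write $\mathrm{poly}$ for a bound $d^C$, valid for large $d$, whose exponent does **not** depend on $C_0$. Thus $\mathrm{poly}/N\to0$ once $C_0$ is large. "W.h.p." means with probability $1-o(1)$.

We identify functions of $\bar x$ with functions in $L^2$ of the uniform measure on the unit sphere. Let $P_l$ project onto the harmonics of degree $l$. For a unit vector $\omega$, let $q_l$ be the orthonormal polynomials for the law of $\langle\omega,\bar x\rangle$. They converge coefficientwise to $h_l$. We use two standard identities (Dai and Xu, 2013), in which $\nabla$ is the spherical gradient:
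$$\mathbb E[q_l(\langle\omega,\bar x\rangle)\,u]=\frac{P_lu(\omega)}{\sqrt{D_l}},\qquad\mathbb E\|\nabla u\|^2=\sum_ll(l+d-2)\|P_lu\|^2 .$$

Define
$$\varphi_{\omega,s}=\sigma\big(s(\langle\omega,\bar x\rangle+d^{-1/2})\big)=\sum_l\sigma_{l,d}(s)\,q_l(\langle\omega,\bar x\rangle),$$
$$\Gamma_{\omega,s}(u)=\mathbb E\big[u\,\sigma'\big(s(\langle\omega,\bar x\rangle+d^{-1/2})\big)\,\bar x\big].$$
Then $\sum_l\sigma_{l,d}(s)^2\le1$, $\sigma_{l,d}(s)\to\sigma_l(s)$, and
$$\langle\varphi_{\omega,s},u\rangle=\sum_l\sigma_{l,d}(s)\frac{P_lu(\omega)}{\sqrt{D_l}}. \tag{A.1}$$

**Lemma A.1.** If $\omega$ is uniform and $s\ne0$ is any random variable, possibly dependent on $\omega$, then
$$\mathbb E\langle\varphi_{\omega,s},u\rangle^2\le\sum_l\frac{\|P_lu\|^2}{D_l},\qquad\mathbb E\|\Gamma_{\omega,s}(u)\|^2\le2d\sum_l\frac{\|P_lu\|^2}{D_l}.$$

*Proof.* The first bound is Cauchy–Schwarz in (A.1). For the second, we may assume by density that $u$ is a polynomial. Differentiating (A.1) in $\omega$ gives the part of $\Gamma$ orthogonal to $\omega$. Hence
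$$\Gamma_{\omega,s}(u)=\sum_{l\ge1}\frac{\sigma_{l,d}(s)}s\frac{\nabla P_lu(\omega)}{\sqrt{D_l}}+\omega\sum_l\tilde\sigma_l\frac{P_lu(\omega)}{\sqrt{D_l}}, \tag{A.2}$$
where the $\tilde\sigma_l$ are the coefficients of $t\mapsto t\,\sigma'(s(t+d^{-1/2}))$. They satisfy $\sum\tilde\sigma_l^2\le1$. Since $\|\nabla\varphi_{\omega,s}\|\le|s|\sqrt d$, we also have $\sum l(l+d-2)\sigma_{l,d}(s)^2/s^2\le d$. Apply Cauchy–Schwarz to each sum, with weights $l(l+d-2)$ in the first, and average over $\omega$. ∎

**Lemma A.2 (Operator Bernstein inequality; Minsker, 2017).** Let $X_1,\dots,X_B$ be i.i.d. positive semidefinite operators on a separable Hilbert space, with $\|\mathbb EX_t\|\le1$ and $\operatorname{tr}X_t\le R$, where $R\ge1$. For $0<\delta\le1$,
$$\mathbb P\Big(\Big\|\frac1B\sum_tX_t-\mathbb EX_1\Big\|>\delta\Big)\le CR\,e^{-B\delta^2/(CR)} .$$

With $s=y-c$, define
$$G_+=\mathbb E[\sigma_p(s)^2H_pH_p^\top],\qquad G_\times=\mathbb E[\sigma_p(s)\sigma_{p-1}(s)H_pH_{p-1}^\top],\qquad M=\frac{G_+-G_\times G_\times^\top/g_{p-1}}{g_p}.$$

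**Lemma A.3 (An outlier exists).** Each $\sigma_l$ is nonzero almost everywhere, each $g_l$ is positive, and $M\succ0$. For all but countably many $c$, $M\ne I$.

*Proof.* We have $\sigma_l(0)=0$ and $\sigma_l(-s)=(-1)^l\sigma_l(s)$. For $s>0$,
$$\sigma_l'(s)=\frac1{\sqrt{2\pi}}\int_0^{1/s}t\,h_l(t)e^{-t^2/2}\,dt .$$
This extends holomorphically to the sector $|\arg s|\le\pi/8$, where it is at most $C/(1+|s|^2)$ in modulus. So $\sigma_l$ is bounded, holomorphic and nonconstant there, and is nonzero almost everywhere on $\mathbb R$.

The pair $(z,y)$ has a positive density. Hence $g_l>0$, and the coordinates of $\sigma_p(s)H_p(z)$ and $\sigma_{p-1}(s)H_{p-1}(z)$ are linearly independent. Since $2p-2<k_*$, the second group has Gram matrix $g_{p-1}I$. So $g_pM$ is a Schur complement of a positive definite matrix.

Let $\Theta$ be $\sigma_p^2$ or $\sigma_p\sigma_{p-1}$. We claim that for a finite signed measure $\pi$,
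$$\int\Theta(y-c)\,d\pi(y)=0\ \text{ for all }c\quad\Longrightarrow\quad\pi=0. \tag{A.3}$$
Rotating the contour to $\arg s=\pm\pi/8$ shows that $\int_0^\infty\Theta'(s)e^{\pm its}ds$ is real analytic in $t>0$. Since $\Theta$ is even or odd and is nonconstant, the Fourier transform of $\Theta'$ is nonzero almost everywhere. Differentiating in $c$ and taking Fourier transforms proves (A.3).

The entries of $g_l$, $G_+$ and $G_\times$ are Gaussian convolutions of bounded functions of $c$, so they are analytic in $c$. If $M=I$ for uncountably many $c$, then for all $c$,
$$\mathbb E\big[(\sigma_p(y-c)^2-\sigma_p(-c)^2)(H_pH_p^\top-I)\big]=G_+-g_pI=G_\times G_\times^\top/g_{p-1}\succeq0 .$$
The function $\sigma_p^2$ is even and has an integrable derivative. By Fubini, the left side therefore integrates to zero over $c\in\mathbb R$. So both sides vanish identically.

By (A.3), $\mathbb E[H_pH_p^\top\mid y]=I$ and $\mathbb E[H_pH_{p-1}^\top\mid y]=0$. These products, together with the polynomials of degree at most $2p-2$, span all polynomials of degree at most $2p$. This gives $k_*>2p$, a contradiction. ∎

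## Appendix B. Proofs for Main Theoretical Results

Fix $c$ with $M\neq I$. Take $\Lambda$ so large that $|W(\mu)|\ge5$ for every eigenvalue $\mu\ne1$ of $M$.

### B.1 The First Step

For the first batch, write $\omega_t=x_t/\|x_t\|$, $s_t=y_t-c$, $\varphi_t=\varphi_{\omega_t,s_t}$ and $\Gamma_t=\Gamma_{\omega_t,s_t}$. A neuron *fires* on an input if its preactivation is positive. Let $\mathcal A$ be the set of neurons that fire on this batch.

**Lemma B.1.** W.h.p., each $j\in\mathcal A$ fires on exactly one example $t(j)$. Each example makes $(1+o(1))N/B$ neurons fire, and $1/\mathrm{poly}\le|s_t|\le\mathrm{poly}$. After the step, neurons outside $\mathcal A$ are unchanged, and for $j\in\mathcal A$ and $t=t(j)$,
$$\|w_j-s_t\omega_t\|+|b_j-s_t/\sqrt d|\le\mathrm{poly}/m^2,\qquad|a_j|\le\mathrm{poly}/m .$$

*Proof.* W.h.p. $|\langle\omega_t,\omega_{t'}\rangle|\le d^{-1/3}$ for all $t\ne t'$. Also $\vartheta^2=O(\log d)$. Bounding the sum of two preactivations, the probability that a given neuron fires on two given examples is at most
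$$e^{-\vartheta^2/(1+d^{-1/3})}\le C\vartheta^2\big(N/(mB)\big)^2 .$$
A union bound over neurons and pairs gives $C\vartheta^2/N\to0$.

The counts are binomial with mean $N/B$, so they concentrate. The bounds on $s_t$ hold because $y$ has bounded density and finite variance.

All initial hidden parameters and preactivations, and $|f-c|$, are at most $\mathrm{poly}/m^2$. For $j\in\mathcal A$, the step adds $(y_t-f(x_t))(\omega_t,d^{-1/2})$ to $(w_j,b_j)$. It changes $a_j$ by at most $m\cdot\mathrm{poly}/m^2$. ∎

### B.2 The Spectrum of the Hessian

Let $\Phi(x)=N^{-1/2}(\varphi_{t(j)}(x))_{j\in\mathcal A}$, so that $\|\Phi(x)\|^2\le2$. Let $K$ be the operator on $L^2$ with kernel $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$. Define
$$[\![u]\!]^2=\sum_l\|P_lu\|^2/D_{\min(l,p)} .$$

We use a basis adapted to $U$. Put $\zeta=\sqrt d\,U^\top\omega$, and let $\omega_\perp$ be the direction of $(I-UU^\top)\omega$. The harmonics of degree $l$ have the orthonormal basis
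$$(1-\|\zeta\|^2/d)^{\kappa/2}\,Q(\zeta)\,Y(\omega_\perp),\qquad0\le\kappa\le l .$$
Here $Y$ runs through orthonormal harmonics of degree $\kappa$ on $\mathbb S^{d-J-1}$. The factor $Q$ runs through orthonormal polynomials of degree $l-\kappa$ for the law of $\zeta$ weighted by $(1-\|\zeta\|^2/d)^\kappa$.

The moments of this weighted law tend to the Gaussian moments. By Gram–Schmidt, we may therefore take the vector of these $Q$ to converge coefficientwise to $H_{l-\kappa}$. Let $Z_l$ be the vector of basis functions with $\kappa=0$, and put
$$\Psi_v=v^\top Z_p-\sqrt{D_{p-1}/D_p}\;g_{p-1}^{-1}\,v^\top G_\times Z_{p-1}.$$

**Lemma B.2.** W.h.p. the following hold.

1. $\langle u,(K+\lambda_p)u\rangle\asymp[\![u]\!]^2$ for all $u$.
2. Each eigenvalue of $K$ is either $(1+o(1))\lambda_l$ with $l<p$, or $(\mu+o(1))\lambda_p$ with $\mu\in\{0,1\}\cup\operatorname{spec}M$. The largest is $(1+o(1))\lambda_0$.
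3. The eigenvectors with $\mu\notin\{0,1\}$ span a nonzero space $\mathcal E$. For every unit $\psi\in\mathcal E$ there is a unit vector $v$ with $[\![\psi-\Psi_v]\!]^2=o(\lambda_p)$.

*Proof.* **Population operator.** Expand $\mathbb E\langle\varphi_t,u\rangle^2$ by (A.1), first for $u$ of degree at most $p$. The direction $\omega_\perp$ is uniform and independent of $(\zeta,y)$, so different $Y$ decouple. Up to the factors $(D_lD_{l'})^{-1/2}$, there are only $p+1$ distinct blocks, each of bounded size. Since $\zeta\to z$ in every moment, their entries converge to
$$\mathbb E\big[\sigma_l(s)\sigma_{l'}(s)H_{l-\kappa}H_{l'-\kappa}^\top\big].$$

If $l+l'-2\kappa<k_*$, conditioning on $y$ shows that this limit is $g_lI$ for $l=l'$ and zero otherwise. Since $k_*\ge2p-1$, the only exceptions are $G_+$, $G_\times$ and $G_\times^\top$.

Accordingly, let $K_\infty$ equal $\sum_{l\le p}\lambda_lP_l$, except on the span of $(Z_{p-1},Z_p)$, where it is
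$$\begin{pmatrix}\lambda_{p-1}I&G_\times^\top/\sqrt{D_{p-1}D_p}\\G_\times/\sqrt{D_{p-1}D_p}&G_+/D_p\end{pmatrix}. \tag{B.1}$$
Put $S=K_\infty+\lambda_p$. Since $M\succ0$, we have $\langle u,Su\rangle\asymp[\![u]\!]^2$. By Lemma A.1, the part of $u$ of degree above $p$ contributes at most $\|u\|^2/D_{p+1}$. Cauchy–Schwarz on the cross term then gives, uniformly in $u$,
$$\mathbb E\langle\varphi_t,u\rangle^2=\langle u,K_\infty u\rangle+o(1)\langle u,Su\rangle .$$

**Concentration.** The operators $S^{-1/2}(\varphi_t\otimes\varphi_t)S^{-1/2}$ have trace at most $1/\lambda_p$ and bounded mean. Lemma A.2 and the counts in Lemma B.1 give
$$K+\lambda_p=S^{1/2}(I+\Delta)S^{1/2},\qquad\|\Delta\|=o(1). \tag{B.2}$$
This proves item 1.

The matrix (B.1), divided by $\lambda_{p-1}$, tends to $\operatorname{diag}(I,0)$. Its inverse, multiplied by $\lambda_p$, tends to $\operatorname{diag}(0,M^{-1})$. This identifies the spectrum of $K_\infty$. The min–max principle and (B.2) give item 2, with multiplicities. In particular $\dim\mathcal E=\operatorname{rank}(M-I)$.

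**Eigenvectors.** Let $\psi\in\mathcal E$ be a unit eigenvector with eigenvalue $\lambda$. By (B.2),
$$\|S^{-1/2}(K_\infty-\lambda)\psi\|^2=\|\Delta S^{1/2}\psi\|^2=o(\lambda_p).$$
Every eigenvalue $\lambda'$ of $K_\infty$, other than those of (B.1) of order $\lambda_p$, satisfies $|\lambda'-\lambda|\ge(\lambda'+\lambda_p)/C$. So the component of $\psi$ on those eigenspaces has $[\![\cdot]\!]^2=o(\lambda_p)$.

For each remaining eigenvector of (B.1), let $v$ be its coefficient on $Z_p$. The first block row shows that its coefficient on $Z_{p-1}$ is $1+O(1/d)$ times that of $\Psi_v$. Item 3 follows by linearity and normalization, since $\dim\mathcal E$ is bounded. ∎

### B.3 Fundamental Reasoning: Controlled Oscillation

For $l<p$, let $\Pi_l$ be the spectral projector of $K$ for the eigenvalues near $\lambda_l$, and let $\Pi_p=I-\sum_{l<p}\Pi_l$. We call their ranges *bands*. Note that $\|K\Pi_l\|\le C\lambda_l$, and that $\mathcal E$ lies in band $p$.

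Put $\varepsilon=\log^{-p-2}d$. For $\nu\ge0$, call a sequence in $L^2$ *$\nu$-admissible* if
$$r_{n+1}=r_n-\tilde\eta_n(Kr_n+e_n),\qquad\|\Pi_le_n\|\le\varepsilon\sqrt{\lambda_l\lambda_p}\,(\|r_n\|+\nu)\quad(l\le p).$$
This subsection is deterministic. Write $\rho_l=\|\Pi_lr\|$ and
$$V_i(r)=\sum_{l<i}\frac{\rho_l}{\lambda_l}+\frac{\nu+\sum_{l\ge i}\rho_l}{\lambda_i}.$$

**Lemma B.3 (Removing the spikes).** For $0\le i\le p$ there is $\varepsilon_i$ with $\varepsilon\le\varepsilon_i\le CL^i\varepsilon$ such that the following holds. If an admissible sequence runs through $\mathcal C_i$ from $r$ to $r'$, and $V=V_i(r)$, then:

- (A) $\|\Pi_lr'\|\le\varepsilon_i\sqrt{\lambda_p/\lambda_l}\;\lambda_iV$ for $l<i$;
- (B) $\|\Pi_l(r'-r)\|\le\varepsilon_i\big(\sqrt{\lambda_l\lambda_p}\,V+\rho_l\big)$ for $l\ge i$;
- (C) all the iterates have norm at most $CV$.

*Proof.* The case $i=0$ is trivial. Assume the claim for some $i<p$, and consider one unit $(\mathcal C_i,1/\lambda_i)$.

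After $\mathcal C_i$, (A) and (B) give $\|r\|+\nu\le C\lambda_iV_i$. The next step multiplies band $l<i$ by at most $C\lambda_l/\lambda_i$, and band $i$ by $o(1)$. It changes band $l>i$ by a relative amount $O(1/d)$. Its error term adds at most $C\varepsilon\sqrt{\lambda_l\lambda_p}V_i$ to band $l$. So, with primes denoting values after the unit,
$$\rho_l'\le\tfrac14\rho_i\mathbf 1\{l=i\}+C\varepsilon_i\sqrt{\lambda_l\lambda_p}\,V_i\qquad(l\le i),$$
$$\|\Pi_l(r'-r)\|\le C\varepsilon_i\big(\sqrt{\lambda_l\lambda_p}\,V_i+\rho_l\big)\qquad(l>i). \tag{B.3}$$

Let $X=\sum_{l\le i}\rho_l/\lambda_l$ and $Y=\nu+\sum_{l>i}\rho_l$. Then $V_i=X+Y/\lambda_i$ and $V_{i+1}=X+Y/\lambda_{i+1}\ge V_i$. The bounds above give
$$X'\le\tfrac12X+C\varepsilon_i\sqrt{\lambda_p/\lambda_i}\;Y/\lambda_i,\qquad V_{i+1}'\le(1+C\varepsilon_i)V_{i+1}.$$

Let $V$ be the value of $V_{i+1}$ at the start of $\mathcal C_{i+1}$. Since $L\varepsilon_i\to0$, we have $V_{i+1}\le2V$ and $Y\le2\lambda_{i+1}V$ after each of the $L$ units. Since $2^{-L}\le d^{-2p-3}$, after the last unit
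$$\lambda_iX\le C\varepsilon_i\sqrt{\lambda_p/\lambda_i}\;\lambda_{i+1}V,\qquad\lambda_iV_i\le C\lambda_{i+1}V .$$

Now apply the hypothesis to the closing $\mathcal C_i$. Part (A) for $l<i$ and part (B) for $l=i$ give (A) at level $i+1$. Summing (B.3) over the units, and adding the closing block, gives (B) with $\varepsilon_{i+1}=CL\varepsilon_i$. Part (C) holds because every copy of $\mathcal C_i$ starts with $V_i\le2V$. ∎

**Lemma B.4 (Amplification).** Let a $\nu$-admissible sequence run through the cyclic phase, from its value $r_1$ after the opening step $1/\lambda_0$ to its final value $r$.

1. All the iterates have norm at most $\mathrm{poly}\cdot(\|r_1\|+\nu)$.
2. $[\![r-\Pi_{\mathcal E}r]\!]\le C\sqrt{\lambda_p}\,\big(\|r_1\|+\nu+\varepsilon_p\|\Pi_{\mathcal E}r\|\big)$.
3. Put $|u|_*=\sum_{l\le p}(\lambda_p/\lambda_l)\|\Pi_lu\|$. If $\nu=0$ and $|r_1-\Pi_{\mathcal E}r_1|_*\le\|\Pi_{\mathcal E}r_1\|$, then $\|\Pi_{\mathcal E}r\|\ge2^L\|\Pi_{\mathcal E}r_1\|$.

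*Proof.* For a state $u$, put $\alpha=\|\Pi_{\mathcal E}u\|$ and $\beta=|u-\Pi_{\mathcal E}u|_*+\nu$. Then $\lambda_pV_p(u)\le\alpha+\beta$.

By Lemma B.3, the block $\mathcal C_p$ takes $u$ to within $C\varepsilon_p(\alpha+\beta)$ of $\Pi_pu$ in $L^2$. For $\tilde\eta\le\Lambda/\lambda_p$, the operator $I-\tilde\eta K$ is bounded from $\|\cdot\|$ to $|\cdot|_*$. The error term of the long step has $|\cdot|_*$-norm at most $C\varepsilon(\alpha+\beta)$. So one full cycle takes $u$ to a state $u'$ with
$$|u'-W(K/\lambda_p)\Pi_pu|_*\le\delta(\alpha+\beta),\qquad\delta=C\varepsilon_p=O(\log^{-2}d).$$

By Lemma B.2, $4\le|W|\le C$ on $\mathcal E$, and $|W|\le1$ on the rest of band $p$. Therefore
$$4\alpha-\delta(\alpha+\beta)\le\alpha'\le C(\alpha+\beta),\qquad\beta'\le\beta+\delta(\alpha+\beta).$$
Item 1 follows from $C^L\le\mathrm{poly}$ and Lemma B.3(C).

These inequalities also give $\beta'-\delta\alpha'\le(1+2\delta)(\beta-\delta\alpha)$. After $L$ cycles, $\beta\le C(\|r_1\|+\nu)+\delta\alpha$. The closing $\mathcal C_p$ moves band $p$ by at most $2\varepsilon_p(\alpha+\beta)$. For $l<p$ it leaves $\sqrt{\lambda_l}\rho_l\le\varepsilon_p\sqrt{\lambda_p}(\alpha+\beta)$. With Lemma B.2(1), this proves item 2.

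Finally, $\beta\le\alpha$ implies $\alpha'\ge3\alpha\ge\beta'$. The closing block loses at most a factor of two, which proves item 3. ∎

### B.4 SGD in the Cyclic Phase

Let $f_*=\mathbb E[y\mid\bar x]$. At step $n$ of the cyclic phase, let $f_n$ be the network and put $F_n=c+\sum_{j\in\mathcal A}a_j^{(n)}\varphi_{t(j)}$.

**Lemma B.5.** W.h.p., throughout the cyclic phase:

- the hidden parameters in $\mathcal A$ move by at most $\mathrm{poly}/N^2$;
- $|a_j|+\|w_j\|+|b_j|\le2/m$ for $j\notin\mathcal A$;
- $\|f_n-F_n\|_\infty\le\mathrm{poly}/N^2$.

At the end of the phase, for some unit vector $v$,
$$F-f_*=\alpha\Psi_v+u,\qquad d\le\alpha\le\mathrm{poly},\qquad[\![u]\!]^2=o(\alpha^2\lambda_p). \tag{B.4}$$

*Proof.* **Step 1: sampling error.** Let $\chi(x,y)$ be a function determined before a batch is drawn, and let
$$e=\frac1B\sum_i\chi(x_i,y_i)K(x_i,\cdot)-\mathbb E[\chi K(x,\cdot)].$$
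The map $v\mapsto\Pi_l\langle v,\Phi(\cdot)\rangle$ has squared norm $\|K\Pi_l\|$, and $\|\Phi\|^2\le2$. Hence $\mathbb E\|\Pi_le\|^2\le C\lambda_l\mathbb E\chi^2/B$. By Chebyshev's inequality,
$$\|\Pi_le\|\le\tfrac12\varepsilon\sqrt{\lambda_l\lambda_p}\,(\mathbb E\chi^2)^{1/2}\qquad(l\le p), \tag{B.5}$$
except with probability $O(\log^{-p-2}d)$. We use (B.5) only $O(\log^{p+1}d)$ times, so w.h.p. it always holds.

**Step 2: frozen features.** Define $\tilde F_0=F_0$ and
$$\tilde F_{n+1}=\tilde F_n-\frac{\tilde\eta_n}B\sum_i(\tilde F_n(x_i)-y_i)K(x_i,\cdot),$$
using the same batches as SGD. By (B.5), $r_n=\tilde F_n-f_*$ is $\nu$-admissible with $\nu=(\mathbb Ey^2)^{1/2}$. Also $\|r_0\|$ and $\|r_1\|$ are $O(1)$. By Lemma B.4(1), $\|r_n\|\le\mathrm{poly}$.

**Step 3: label noise excites $\mathcal E$.** Fix a unit eigenvector $\psi\in\mathcal E$, with eigenvalue $\lambda\asymp\lambda_p$. For the opening batch of the phase, put
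$$\ell=\Big(\sum_i\psi(x_i)^2\Big)^{1/2},\qquad\gamma=\ell^{-1}\sum_i\xi_i\psi(x_i),\qquad r_1^\circ=\frac1{\lambda B}\sum_i\psi(x_i)K(x_i,\cdot).$$
By (B.5), $|r_1^\circ-\psi|_*\le C\varepsilon$. In particular $\ell>0$. By Markov's inequality, $\ell\le d^p$ w.h.p.

The variable $\gamma$ is standard Gaussian. It is independent of the inputs, of the orthogonal part of $(\xi_i)$, and of all other randomness. The frozen recursion is affine, so
$$r_n=r_n^\perp+\gamma\,\frac{\tau\lambda}{\lambda_0\ell}\,r_n^\circ ,$$
where $r_n^\circ$ follows the recursion with zero labels, and $(r_n^\perp,r_n^\circ,\ell)$ does not depend on $\gamma$.

By (B.5), $r_n^\circ$ is $0$-admissible. By Lemma B.4(3), at the end $\|\Pi_{\mathcal E}r^\circ\|\ge d^{2p+3}/2$. So the coefficient of $\gamma$ in $\Pi_{\mathcal E}r$ has norm at least $d^3/C$. Since $\gamma$ has bounded density, $\alpha:=\|\Pi_{\mathcal E}r\|\ge d$ w.h.p. Lemmas B.4(2) and B.2(3) now give (B.4) for $\tilde F$.

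**Step 4: coupling.** By Markov's inequality, w.h.p. every batch satisfies
$$\frac1B\sum_i(F_n(x_i)-y_i)^2\le d\,(\|F_n-f_*\|^2+1).$$
Suppose that $\|F-\tilde F\|\le1$ and $\|f-F\|_\infty\le1$ at all steps up to $n$. Then the batch averages of $|f-y|$ are at most $\mathrm{poly}$, and the rates are at most $\mathrm{poly}/N$.

Summing the updates (2.1) up to step $n+1$ gives $|a_j|\le\mathrm{poly}/N$ for $j\in\mathcal A$. The hidden gradients are proportional to $a_j$, so $(w_j,b_j)$ moves by at most $\mathrm{poly}/N^2$. For $j\notin\mathcal A$, the bound $\sigma(t)\le|t|$ shows that $|a_j|+\|w_j\|+|b_j|$ grows by at most a factor $1+\mathrm{poly}/N$ per step. Hence $\|f_{n+1}-F_{n+1}\|_\infty\le\mathrm{poly}/N^2$.

It follows that $F$ obeys the frozen recursion up to errors of sup norm $\mathrm{poly}/N^2$. By (B.5), the difference $F-\tilde F$ is $(\mathrm{poly}/N^2)$-admissible up to step $n+1$. It starts at zero. Extending it with zero errors, Lemma B.4(1) gives $\|F_{n+1}-\tilde F_{n+1}\|\le\mathrm{poly}/N^2$. None of these exponents depends on $n$. This closes the induction and transfers (B.4) to $F$. ∎

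### B.5 Proof of Theorem 4.2

**The population gradient.** Define operators $T_t$ by $\langle u,T_tu\rangle=\|\Gamma_t(u)\|^2/d$. They are i.i.d., have trace at most one, and satisfy $\mathbb ET_t\preceq CS$ by Lemma A.1. By Lemma A.2, $B^{-1}\sum_tT_t\preceq CS$ w.h.p. This operator bound applies to the data-dependent remainder $u$ in (B.4), and gives
$$\frac1B\sum_t\|\Gamma_t(u)\|^2=o(\alpha^2d/D_p).$$

The spherical gradient of $Q(\zeta)$ is $\sqrt d\,U\nabla Q-\omega\langle\zeta,\nabla Q\rangle$. So (A.2) gives, uniformly over unit $v$,
$$\Gamma_t(\Psi_v)=\sqrt{d/D_p}\,\big(U\,\Upsilon_v(z_t,s_t)+o_{\mathbb P}(1)\big),$$
where
$$\Upsilon_v(z,s)=\frac1s\nabla_z\Big[\sigma_p(s)\,v^\top H_p(z)-\frac{\sigma_{p-1}(s)}{g_{p-1}}\,v^\top G_\times H_{p-1}(z)\Big].$$

For almost every $s$, the bracket has degree exactly $p\ge1$ in $z$. Hence $\Upsilon_v\ne0$ almost surely for each unit $v$. By Dini's theorem, $\mathbb E(1-\|\Upsilon_v\|/\delta)_+\to0$ as $\delta\to0$, uniformly in $v$. By the uniform law of large numbers on the compact set of unit $v$, the fraction of $t$ with $\|\Upsilon_v(z_t,s_t)\|\le\delta$ tends to zero uniformly in $v$, as $d\to\infty$ and then $\delta\to0$.

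**The mini-batch gradient.** For the last batch, let
$$\hat\Gamma_t=\frac1B\sum_i(F(x_i)-y_i)\,\sigma'\big(s_t(\langle\omega_t,\bar x_i\rangle+d^{-1/2})\big)\,\bar x_i .$$
Its conditional mean is $\Gamma_t(F-f_*)$. Since $\|F-f_*\|\le2\alpha$, its variance is at most $Cd\alpha^2/B=o(\alpha^2d/D_p)$. Combining these estimates, w.h.p. all but an $o(1)$ fraction of the $t$ satisfy
$$\|\hat\Gamma_t\|\ge1/\mathrm{poly},\qquad\|U^\top\hat\Gamma_t\|=(1-o(1))\|\hat\Gamma_t\| .$$

The $B^2$ arguments of $\sigma'$ above have densities at most $\mathrm{poly}$. So w.h.p. none lies within $\mathrm{poly}/N^2$ of $0$ or $1$. By Lemma B.5, the true neurons have the same values of $\sigma'$. For $j\in\mathcal A$ the last step is therefore
$$w_j\leftarrow w_j-N^2a_j\big(\hat\Gamma_{t(j)}+O(\mathrm{poly}/N^2)\big). \tag{B.6}$$

**Most $a_j$ are not too small.** Consider the final step of the cyclic phase. W.h.p. every $\varphi_t$ is at least $\min(1,|s_t|)\ge1/\mathrm{poly}$ on some input of its batch. Condition on the past, and on the inputs and the $y^0$ of that batch. Each $a_j$ with $j\in\mathcal A$ is then Gaussian with standard deviation at least $1/(N\,\mathrm{poly})$. Enlarging the polynomial, w.h.p. $|a_j|\ge1/(N\,\mathrm{poly})$ for all but an $o(1)$ fraction of $\mathcal A$.

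**Conclusion.** For all but an $o(1)$ fraction of $\mathcal A$, the increment in (B.6) has norm at least $N/\mathrm{poly}$ and alignment $1-o(1)$. It dominates the old weight, whose norm is at most $\mathrm{poly}$. For $j\notin\mathcal A$, the final weight has norm at most $N^2\,\mathrm{poly}/m<1$. Since $|\mathcal A|=(1+o(1))N$, the theorem follows. ∎

### B.6 Proof of Corollary 4.3

The translates of $\sigma$ span a dense subspace of Gaussian $L^2$. Indeed, suppose $u$ is orthogonal to all of them. Differentiating twice in the shift shows that $u(z)e^{-z^2/2}$ is periodic. It is also integrable, so $u=0$.

Choose a finite $\mathcal B$ whose translates approximate both $\mathbb E[y\mid z]$ and its reflection to squared error $\epsilon/4$. Distinct translates are linearly independent. By Theorem 4.2, w.h.p. $\langle\hat w,\bar x\rangle$ is within $o(1)$ of $z$ or $-z$ in $L^2$. The features are bounded, their second-moment matrix stays uniformly positive definite, and $\mathbb Ey^2<\infty$. By Chebyshev's inequality, the least-squares coefficients converge to their population values as $n_0\to\infty$, uniformly in large $d$. ∎

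## Appendix C. Small Learning Rate Regime

We prove Proposition 4.4. Here the exponent in $\mathrm{poly}$ may depend on $k$. Put $u=f_*-\mathbb Ey$.

**Step 1: the features barely correlate with $y$.** By symmetry, $u$ is a function of $\zeta=U^\top\bar x$. Let $\varrho^2=\|x\|^2-\|z\|^2$, which is independent of $(z,y)$. A monomial of degree $i<k$ in $\zeta$ equals the same monomial in $z$ times
$$(d/\varrho^2)^{i/2}\,(1+\|z\|^2/\varrho^2)^{-i/2}.$$

Expand the last factor in powers of $\|z\|^2/\varrho^2$ below order $\lceil(k-i)/2\rceil$. The resulting terms have degree less than $k$ in $z$, so they are uncorrelated with $y$. The remainder has $L^2$ norm $O(d^{-(k-i)/2})$.

Hence $\|P_lu\|^2=O(d^{l-k})$ for $l<k$. By Lemma A.1, $\mathbb E\langle\varphi_t,u\rangle^2=O(d^{-k})$. By Lemma B.1, $\langle u,Ku\rangle=O_{\mathbb P}(d^{-k})$.

**Step 2: stable steps keep the output weights small.** Let $v_n=\sqrt N(a_j^{(n)})_{j\in\mathcal A}$. Let $\Phi_n$ be the vector of current activations in $\mathcal A$, divided by $\sqrt N$. Write the residual as
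$$r=f_n-y=\langle v_n,\Phi_n\rangle-y',$$
where $y'$ is $y-c$ minus the output of the neurons outside $\mathcal A$.

With $\hat{\mathbb E}$ the batch average, $v_{n+1}=v_n-N\eta_n\hat{\mathbb E}[r\Phi_n]$. Also $\|\hat{\mathbb E}[r\Phi_n]\|^2\le(\hat\lambda_n/N)\,\hat{\mathbb E}r^2$. The condition on $\eta_n$ gives
$$\|v_{n+1}\|^2-\|v_n\|^2\le N\eta_n\,\hat{\mathbb E}\big[-2r(r+y')+(2-\delta)r^2\big]\le\frac2{\lambda_0\delta}\,\hat{\mathbb E}[y'^2].$$

As long as the neurons outside $\mathcal A$ output at most one in total, Markov's inequality gives $\max_n\|v_n\|^2=O_{\mathbb P}(T)$, and so $\hat{\mathbb E}|r|\le\mathrm{poly}$. Their parameters then grow by at most $(1+\mathrm{poly}/N)^T\le2$, so their output stays $o(1)$. By induction, these bounds hold for all $n\le T$.

**Step 3: conclusion.** Since $|a_j|\le\|v_n\|/\sqrt N$, the hidden parameters in $\mathcal A$ move by at most $\mathrm{poly}/N^{3/2}$. By Lemma B.1, their alignment stays within $o(1/d)$ of $\|U^\top\omega_{t(j)}\|^2=O(\log d/d)$. Moreover, $f_n=c+\langle v_n,\Phi\rangle+o(1)$ uniformly. Therefore
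$$\max_{n\le T}|\operatorname{Cov}(f_n,y)|\le\max_{n\le T}\|v_n\|\,\langle u,Ku\rangle^{1/2}+o(1)=O_{\mathbb P}\big(\sqrt{T/d^k}\big)+o(1).$$
The claim follows from $\mathbb E(f_n-y)^2\ge\operatorname{Var}(y)-2\operatorname{Cov}(f_n,y)$. ∎
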